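\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{Cost-Optimal Learning of Causal Graphs\\ from Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning of a causal graph when every interventional sample has a price. The observational distribution is known, and the goal is to choose the cheapest collection of samples that identifies the graph within its Markov equivalence class with probability $1-\delta$. We determine the minimum cost up to a constant factor for every equivalence class, every well-conditioned and stable Gaussian distribution, every monotone submodular price and every $\delta\le 1/8$. The constant does not depend on the number of variables, the degrees or $\delta$. The answer is the value of a convex covering program that involves only covered edges and their conditional mutual informations. The same program governs positive discrete models of bounded in-degree with additive prices. A near-optimal design can be computed in time $2^{\omega}\mathrm{poly}(n)$, where $\omega$ is the size of the largest undirected clique, and in polynomial time when edge strengths are known up to a constant factor. For Gaussian models with comparable strengths and $\delta\le 1/n$, the design uses only $O(\log\omega)$ distinct experiments. In this regime, the trade-off between cost and number of experiments that is familiar from the infinite-sample model disappears.
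\end{abstract}

\section{Introduction}
Observational data determine a causal graph only up to Markov equivalence, and the remaining edges have to be oriented by experiments \cite{Pearl,SGS}. Some variables are much more expensive to manipulate than others. Kocaoglu, Dimakis and Vishwanath \cite{KDV} therefore asked for the cheapest set of experiments that is guaranteed to identify the graph. In their model an experiment is paid for once, and it reveals without error the direction of every edge that it cuts. They showed that every undirected edge must be cut, so that the optimal cost is that of a minimum weight vertex cover. If the number of experiments is limited, the cost can rise by a logarithmic factor and the problem becomes NP-hard \cite{LKDV}.

An error-free experiment needs infinitely many samples, whereas a laboratory pays for each participant, animal or culture that it treats. This changes the problem in three ways. Weak edges need more samples than strong ones. Samples from different experiments can be pooled. Finally, the directions of different edges constrain each other, so a mistake on one edge can be corrected by the others.

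In this paper we ask for the minimum total price of a collection of samples that identifies the graph with probability $1-\delta$. This is a testing problem with exponentially many hypotheses and exponentially many possible experiments. We solve it up to a constant factor, separately for each observational distribution.

\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We show that the minimum cost is within a constant factor of the value of an explicit convex program with one variable per vertex (Theorem~\ref{thm:main}). The result is non-asymptotic and loses no logarithmic factor. In the Gaussian case it needs no bound on the degrees and allows any monotone submodular price.
\item We compute a design of this cost in time $2^\omega\mathrm{poly}(n)$, and in polynomial time when the edge strengths are known up to a constant factor (Theorem~\ref{thm:compute}). Without some such restriction the optimal cost is NP-hard to approximate.
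\item In the Gaussian case the same design also minimizes the number of samples up to a constant factor, and it uses few distinct experiments (Theorem~\ref{thm:few}). Replicating a design that is optimal in the model of \cite{KDV} can cost $\Omega(\log n)$ times more.
\item We give an adaptive procedure whose expected cost, as $\delta\to0$, is optimal up to a constant factor for every true graph (Theorem~\ref{thm:adaptive}).
\end{itemize}

The main step reduces all pairs of hypotheses to pairs that differ in one edge. We connect any two equivalent graphs by edge reversals in such a way that every parent set first shrinks and then grows. The chain rule then splits the information that distinguishes the two graphs into the contributions of the individual reversals.

We do not obtain sharp constants. We also assume throughout that the observational distribution is known exactly.

\section{Background and Notation}
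In this section, we recall the structure of a Markov equivalence class and define the design problem. Logarithms are natural unless a base is shown.

\subsection{Causal Graphs and Covered Edges}
Let $\D$ be a Markov equivalence class of directed acyclic graphs (DAGs) on a set $V$ of $n$ variables. Let $G$ be the graph on $V$ formed by the undirected edges of its essential graph. We assume that $G$ has an edge, and write $\omega$ for its clique number. The following facts are standard \cite{AMP,HB}. The graph $G$ is chordal. A component of $G$ contains no directed edge of the essential graph, and all its vertices have the same parents outside it. The members of $\D$ correspond exactly to the acyclic orientations of $G$ in which the parents of each vertex within $G$ form a clique. Any clique of $G$, in any order, comes first in its component in some such orientation.

An edge $u\to v$ of $D\in\D$ is \emph{covered} if $\pa_D(v)=\pa_D(u)\cup\{u\}$. Reversing a covered edge gives another member of $\D$ \cite{Chick95}. If a clique is placed first in its component, the edges between its consecutive vertices are covered. In particular, each edge of $G$ is covered in some member of $\D$. Let $\nu$ be the largest number of covered edges in a member of $\D$. A vertex is the head of at most one covered edge, so $\nu<n$.

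\subsection{Samples, Costs and Designs}
We are given $\D$ and a distribution $P$ with a positive density $p$ that factorizes according to the members of $\D$. An intervention on $I\subseteq V$ draws the variables of $I$ independently from their marginals. If the true graph is $D$, the resulting law $P^D_I$ has density
\[
p^D_I(x)=\prod_{v\in I}p(x_v)\prod_{v\notin I}p(x_v\mid x_{\pa_D(v)}).
\]
We say that $I$ \emph{cuts} a pair of vertices if it contains exactly one of them.

One sample from this intervention costs $f(I)$. The function $f$ is monotone and submodular, $f(\emptyset)=0$, and $f(\{v\})>0$ for all $v$. This includes the additive prices $f(I)=\sum_{v\in I}w_v$ of \cite{KDV}, a recruitment fee for each participant, and resources shared by several variables. For $y\in\mathbb{R}_{\ge0}^V$ let
\[
\hat f(y)=\int_0^\infty f(\{v:y_v\ge t\})\,dt .
\]
This extension is monotone, convex and positively homogeneous, hence subadditive, and $\hat f(\one_I)=f(I)$ \cite{Lovasz}. For additive prices it equals $\sum_vw_vy_v$.

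\begin{definition}
A \emph{design} is a list $I_1,\dots,I_N$ of nonempty sets, with repetitions allowed. One independent sample is drawn for each entry. Its cost is $\sum_jf(I_j)$, and its \emph{experiments} are the distinct sets in the list. It \emph{$\delta$-learns} $\D$ if some estimator returns the true graph with probability at least $1-\delta$, whichever member of $\D$ is true. The infimum of the costs of such designs is $\OPT(\delta)$.
\end{definition}

We always assume $0<\delta\le1/8$, and we consider two families of instances.

\begin{definition}\label{def:regular}
An instance is \emph{regular} if it is of one of the following kinds.
\begin{itemize}
\item \emph{Gaussian, with parameter $\kappa$.} Here $P=\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. Let $b^D_v\cdot X$ be the regression of $X_v$ on its parents in $D$. We require \emph{stability}: $b_v^D\cdot X$ has variance at most $\kappa$ under $P^D_I$, for all $D$, $I$ and $v$.
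\item \emph{Discrete, with parameters $\alpha,d$.} Here $f$ is additive, and $|\pa_D(v)|<d$ and $p(x_v\mid x_{\pa_D(v)})\ge\alpha$ for all $D$, $v$ and $x$.
\end{itemize}
\end{definition}

Stability says that no intervention makes the system blow up. It is used only for lower bounds. If $\|b_v^D\|_1\le\theta<1$ for all $D$ and $v$, then induction along a topological order bounds all standard deviations by $1/(1-\theta)$, so stability holds for $\kappa\ge\theta^2/(1-\theta)^2$. It also holds if every vertex has at most one parent.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\kappa$, or only on $\alpha$ and $d$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Constants in $O(\cdot)$ are absolute.

\section{Related Work}
Most results on intervention design assume error-free experiments. The connection with separating systems is developed in \cite{HEH}, and \cite{HB} shows that $\lceil\log_2\omega\rceil$ experiments are sufficient and in the worst case necessary. For the cost model of \cite{KDV} with a limited number of experiments, \cite{LKDV} gives a $(2+\varepsilon)$-approximation when $\log_2\omega+O(\log\log n)$ experiments are allowed. Latent variables are treated in \cite{Addanki}, adaptive search with costs in \cite{CS}, and interventions that miss their targets in \cite{CSU}. Choo, Shiragur and Bhattacharyya \cite{CSB} proved that a set of experiments verifies a given DAG if and only if it cuts all covered edges of that DAG. Our results are quantitative forms of this theorem and of the characterization in \cite{KDV}.

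The closest finite-sample work concerns adaptive procedures. Greenewald et al.\ \cite{Greenewald} learn causal trees from a known observational distribution. Elahi et al.\ \cite{Elahi} treat general discrete models in the sequential testing framework of \cite{Chernoff,KCG}. Their exact procedure attains the sharp sample complexity as $\delta\to0$, which we do not, but it optimizes over the whole equivalence class. The exact subroutines in the recent fixed-confidence method of Xu and Zhang \cite{XZ} also take time exponential in $n$. Acharya et al.\ \cite{ABDK} bound the number of samples needed to learn or test interventional distributions. We know of no earlier characterization, for general equivalence classes, of the optimal cost at a fixed confidence level.

We use several known ideas. Chickering \cite{Chick95,Chick02} showed that equivalent DAGs are connected by covered edge reversals. Lemma~\ref{lem:path} is a version of his argument in which we control how the parent sets change. Our dynamic programs adapt the root-picking and clique-picking recursions for counting equivalent DAGs \cite{HJY,TK,WBL}. Labeling color classes by binary words is the construction of \cite{HB,KDV}; we take the words from an error-correcting code.

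\section{Covered Edges, Mutual Information and Intervention Design}
In this section, we show that the difficulty of distinguishing two members of $\D$ is controlled by single edge reversals. All mutual informations, written $\MI$, are computed under $P$.

\begin{definition}
The \emph{strength} of a covered edge $u\to v$ of $D$ is $J_D(u,v)=\MI(X_u;X_v\mid X_{\pa_D(u)})$. For an \emph{allocation} $y\in\mathbb{R}^V_{\ge0}$, let
\[
R_D(y)=\sum_{u\to v\text{ covered in }D}e^{-(y_u+y_v)J_D(u,v)},\qquad R(y)=\max_{D\in\D}R_D(y).
\]
\end{definition}

One should think of $y_v$ as the number of samples in which $v$ is manipulated. Let $J_{\min}$ and $J_{\max}$ be the smallest and largest strengths over all members of $\D$. Note that $R(\lambda y)\le R(y)^\lambda$ for $\lambda\ge1$.

For $D,D'\in\D$ and a vertex $v$ with parent sets $A=\pa_D(v)$ and $A'=\pa_{D'}(v)$, put
\[
\Lambda_v(D,D')=\MI(X_v;X_{A\setminus A'}\mid X_{A\cap A'})+\MI(X_v;X_{A'\setminus A}\mid X_{A\cap A'}).
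\]

\begin{lemma}\label{lem:path}
For any $D,D'\in\D$ there is a sequence of covered edge reversals from $D$ to $D'$ such that, for every vertex $v$, the strengths of the reversed edges at $v$ sum to $\Lambda_v(D,D')$. Each strength is taken in the DAG in which the edge is reversed.
\end{lemma}
\begin{proof}
Process the vertices in reverse topological order of $D'$, and let $W$ be the set of unprocessed vertices. We maintain that every edge of $G$ with a processed endpoint is oriented as in $D'$. Thus the parents in $G$ of a vertex of $W$ lie in $W$.

Let $v\in W$ be the next vertex, and let $Q$ be its set of $G$-neighbors in $W$. These are its parents in $G$ under $D'$, so $Q$ is a clique. While $v$ has a child in $Q$, reverse the edge to its earliest such child $c$. We check that this edge is covered. A parent of $v$ in $G$ lies in $Q$, so it is adjacent to $c$, and it is a parent of $c$ by acyclicity. Conversely, a parent $a\ne v$ of $c$ in $G$ is adjacent to $v$, so it lies in $Q$. It precedes $c$, so it is a parent of $v$ by the choice of $c$. The parents outside the component agree. When no child in $Q$ remains, the invariant holds with $v$ processed.

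Each edge is reversed at most once. A vertex only loses parents before its turn, only gains parents during its turn, and is untouched afterwards. So its parent set decreases from $A$ to $A\cap A'$ and then increases to $A'$, one element at a time. A step between $S$ and $S\cup\{u\}$ has strength $\MI(X_v;X_u\mid X_S)$. The chain rule, applied to each of the two phases, gives the claim.
\end{proof}

\begin{lemma}\label{lem:sum}
If $R(y)<1$, then every $D\in\D$ satisfies
\[
\sum_{D'\ne D}\exp\Big(-\sum_vy_v\Lambda_v(D,D')\Big)\le\frac{R_D(y)}{1-R(y)}.
\]
\end{lemma}
\begin{proof}
Give the reversal of a covered edge $u\to v$ of strength $J$ the weight $e^{-(y_u+y_v)J}$, and give a sequence of reversals the product of its weights. By Lemma~\ref{lem:path}, the term of $D'$ is the weight of a sequence from $D$ to $D'$. The sequences of length $k\ge1$ that start at $D$ have total weight at most $R_D(y)R(y)^{k-1}$. Sum over $k$.
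\end{proof}

\subsection{The Information in One Sample}
The quantities above are observational. The next two lemmas compare them with what an interventional sample reveals.

\begin{lemma}\label{lem:kl}
In a regular instance, let $D'$ be obtained from $D$ by reversing a covered edge of strength $J$. If $I$ does not cut this edge, then $P_I^D=P_I^{D'}$. If it does, the Kullback--Leibler divergence between the two laws, in either direction, is at most $c_0J$. Here $c_0=3\kappa^2$ in the Gaussian case and $c_0=2\alpha^{-d}$ in the discrete case.
\end{lemma}

\begin{lemma}\label{lem:bhat}
In a regular instance, fix $D,D'\in\D$. Write $\Lambda_u=\Lambda_u(D,D')$, and let $\B_I=-\log\int (p_I^Dp_I^{D'})^{1/2}$ be the Bhattacharyya distance.
\begin{enumerate}
\item[(a)] In the Gaussian case there are weights $c_{uv}=c_{vu}\ge0$ such that $\cut(I)=\sum_{u\in I,\,v\notin I}c_{uv}$ satisfies
\[
\B_I\ge\frac{\cut(I)}{64\kappa^2}\quad\text{and}\quad\cut(T)\ge\frac{2}{\kappa^3}\sum_{u\in T}\Lambda_u
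\]
for every set $I\subseteq V$ and every independent set $T$ of $G$.
\item[(b)] In the discrete case $\B_{\{u\}}\ge\alpha^{2d+2}\Lambda_u/64$ for every $u$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix. Part (a) is what allows us to manipulate many variables at once. Their effects might cancel in a particular experiment, but they cannot cancel in a family of experiments that separates every two color classes often.

\section{Cost-Optimal Intervention Design}
In this section, we characterize the optimal cost and then show how to compute a design that attains it. Consider the convex program
\begin{equation}\label{eq:program}
\Phi(\delta)=\inf\{\hat f(y):y\ge0,\ R_D(y)\le\delta\text{ for all }D\in\D\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every regular instance and every $\delta\le1/8$,
\[
\OPT(\delta)\asymp\Phi(\delta).
\]
In the Gaussian case, $\Phi(\delta)/(6\kappa^2)\le\OPT(\delta)\le O(\kappa^5)\,\Phi(\delta)$.
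\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

If $J_{\min}=0$, both sides are infinite. From now on we assume $J_{\min}>0$. The upper bound is attained by Algorithm~\ref{alg:design}, which turns any feasible allocation into a design, followed by maximum likelihood estimation over $\D$.

\begin{algorithm}[ht]
\begin{small}
\caption{Intervention Design from an Allocation}\label{alg:design}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y$ with $R(y)\le\delta$, and a cap $t_1$ such that $R(t_1\one)\le\delta$ or $t_1=\infty$.
\STATE Set $t_0=\log(1/\delta)/(2J_{\max})$.
\STATE If $y_v<t_0$, set $z_v=0$. Otherwise let $z_v$ be the least number $2^st_0$, $s\in\mathbb Z$, that is at least $4\min(y_v,t_1)$.
\STATE In the discrete case, output $\lceil64\alpha^{-2d-2}z_v\rceil$ copies of $\{v\}$ for each $v$, and stop.
\FOR{each nonzero value $t$ of $z$}
\STATE Color the chordal graph $G[\{v:z_v=t\}]$ with the minimum number $k$ of colors.
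\STATE Set $\ell=\lceil8\log(k+1)\rceil$. Label the colors by words in $\{0,1\}^\ell$ that have Hamming distance at least $\ell/4$ from each other and from zero.
\STATE For each $i\le\ell$, output $\lceil256\kappa^5t/\ell\rceil$ copies of the set of vertices with $z_v=t$ whose label has a 1 in position $i$. Omit empty sets.
\ENDFOR
\end{algorithmic}
\end{small}
\end{algorithm}

The program sums only over edges that are covered \emph{in the same DAG}. To see the effect of this, take unit additive prices and correlation $1/2$ on every edge, and compare a path with a perfect matching. Both have a minimum vertex cover of size about $n/2$, so the model of \cite{KDV} assigns them the same cost. In the matching all edges are covered together, and $\OPT(\delta)\asymp n\log(n/\delta)$. In the path only the edges at the source are covered, and $\OPT(\delta)\asymp n\log(1/\delta)$. The constraints between edge directions do not excuse any edge from being cut, as \cite{KDV} shows. They do reduce how often it has to be cut.

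\subsection{Computing the design}
We access the instance through its essential graph, the values of $f$, and the marginals of $P$ on sets $\{v\}\cup\pa_D(v)$. Polynomial time means polynomial in $n$ and in the bit lengths of these data, of $\delta$ and of $\lceil1/J_{\min}\rceil$. A design is written as a list of experiments with multiplicities.

\begin{theorem}\label{thm:compute}
Consider a regular instance.
\begin{enumerate}
\item[(a)] A design of cost $\lesssim\OPT(\delta)$ that $\delta$-learns $\D$ can be computed in time $2^\omega$ times a polynomial. The maximum likelihood graph can be computed in time $2^\omega$ times a polynomial in the size of the input and the samples.
\item[(b)] Suppose we are given numbers $\gamma_{uv}$ for the edges of $G$ such that $\gamma_{uv}\le J_D(u,v)\le\Gamma\gamma_{uv}$ whenever the edge is covered in $D$. Then a design of cost $\lesssim\Gamma\cdot\OPT(\delta)$ that $\delta$-learns $\D$ can be computed in polynomial time.
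\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Part (b) concerns the design only; we do not give a polynomial time estimator for unbounded $\omega$. The obstacle to improving the design step in part (a) is finding the parent set for which an edge is weakest.

\begin{proposition}\label{prop:hard}
It is NP-hard to approximate $\OPT(1/8)$ within a factor $2^n$, even for Gaussian instances with $\kappa=2$, a complete graph $G$ and unit additive prices.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\section{Intervention Design with Few Experiments}
In this section, we count the samples and the experiments used by Algorithm~\ref{alg:design}. By Lemma~\ref{lem:kl}, a design that $\delta$-learns $\D$ cuts every edge of $G$. It therefore has at least $\log_2\omega$ experiments.

\begin{theorem}\label{thm:few}
Every regular Gaussian instance has a design that $\delta$-learns $\D$ and has all of the following properties.
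\begin{enumerate}
\item[(i)] Its cost is $\lesssim\OPT(\delta)$.
\item[(ii)] Its number of samples is $\lesssim$ that of any design that $\delta$-learns $\D$.
\item[(iii)] It has $O(L\log\omega)$ experiments, where
\[
L=1+\log\frac{J_{\max}}{J_{\min}}+\log\Big(1+\frac{\log\nu}{\log(1/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The proof shows that $\lesssim\log(\nu/\delta)/J_{\min}$ samples suffice. For the path considered above, a number of samples independent of $n$ orients every edge correctly with probability $0.99$.

\begin{corollary}\label{cor:cover}
In a regular Gaussian instance, suppose that $J_{\max}=O(J_{\min})$ and $\delta\le1/n$. Then
\[
\OPT(\delta)\asymp\frac{\log(1/\delta)}{J_{\min}}\cdot\min\{f(C):C\text{ is a vertex cover of }G\},
\]
and a cost of this order is attained with $O(\log\omega)$ experiments.
\end{corollary}
\begin{proof}
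If $y$ is feasible, the vertices with $y_v\ge\log(1/\delta)/(2J_{\max})$ form a vertex cover. Conversely, $\one_C\log(n/\delta)/J_{\min}$ is feasible for every vertex cover $C$. Finally, $L=O(1)$.
\end{proof}

For additive prices, the minimum in the corollary is the cost found in \cite{KDV} for an \emph{unlimited} number of experiments. Thus limiting the number of experiments to $O(\log\omega)$ loses only a constant factor when samples are paid for. To obtain this, the labels must be far apart. Choosing the lightest labels, as is optimal for error-free experiments, does not suffice.

\begin{proposition}
For every sufficiently large constant $c$ there are regular Gaussian instances with the following property. Take any design that is optimal in the model of \cite{KDV} with $m=\lceil c\log n\rceil$ experiments, and replicate its experiments so that it $(1/n)$-learns $\D$. The result costs $\Omega_c(\log n)$ times more than the best design with $m$ experiments.
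\end{proposition}
\begin{proof}
Let $G$ be complete, with unit additive prices and all correlations equal to $n^{-2}$. For large $n$ the instance is regular with $\kappa=2$, and all strengths have order $J=n^{-4}$. Corollary~\ref{cor:cover} gives cost $O(n\log n/J)$ with at most $m$ experiments.

The optimal design of \cite{KDV} labels the vertices by $n$ lightest words of $\{0,1\}^m$. These include zero and all unit vectors, so each experiment is the only one that cuts some edge. By inequality \eqref{eq:necessary} in the appendix, each experiment needs $\Omega(\log n/J)$ samples. Let $\mu$ be the fraction of ones in the labels. Subadditivity and concavity of entropy give $\log n\le mh(\mu)$, where $h$ is the binary entropy, so $\mu=\Omega_c(1)$. The cost is therefore $\Omega_c(nm\log n/J)$.
\end{proof}

\section{Adaptive Intervention Design}
An adaptive procedure chooses each intervention after seeing the earlier samples. We call it \emph{$\delta$-correct} if, for every true graph, it stops almost surely and errs with probability at most $\delta$. Its cost can depend on the true graph $D$, and the relevant quantity is
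\[
\tau(D)=\min\{\hat f(y):y\ge0,\ (y_u+y_v)J_D(u,v)\ge1\text{ for all covered edges }u\to v\text{ of }D\}.
\]

\begin{theorem}\label{thm:adaptive}
In a regular instance, every $\delta$-correct procedure has expected cost $\gtrsim\tau(D)\log(1/\delta)$ when the true graph is $D$. There is a $\delta$-correct procedure whose expected cost, for every true graph $D$, is
\[
\lesssim\tau(D)\log(1/\delta)+\Phi(1/8)\log\log(1/\delta).
\]
It draws its samples in $O(1)$ batches in expectation, and its computation per batch takes time $2^\omega$ times a polynomial in the size of the input and the batch.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

\newpage
\section{Appendix}

\subsection*{Proof of Lemma \ref{lem:kl}}
Let the edge be $u\to v$ in $D$, and let $S=\pa_D(u)$. If $I$ contains both endpoints, the two densities have the same factors. If it contains neither, the factors of $u$ and $v$ multiply to $p(x_u,x_v\mid x_S)$ in both.

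Otherwise, exchanging $D$ and $D'$ if necessary, assume $u\in I$ and $v\notin I$. The densities differ only in the factor of $v$, which is $p(\cdot\mid x_u,x_S)$ for $D$ and $p(\cdot\mid x_S)$ for $D'$. The law of $(X_u,X_S)$ is the same in both, with $X_u$ independent of $X_S$. So each divergence is the expected divergence between these two conditional laws.

\emph{Gaussian case.} Under $P$, let $\sigma^2$ and $s^2$ be the variances of $X_u$ and $X_v$ given $X_S$, and let $\rho$ be their partial correlation. Then $J=-\frac12\log(1-\rho^2)\ge\rho^2/2$. Put $Z=X_u-b_u^D\cdot X$. The two conditional laws have variances $s^2(1-\rho^2)$ and $s^2$, and their means differ by $\rho sZ/\sigma$. The two divergences are therefore
\[
J-\frac{\rho^2}2+\frac{\rho^2\,\E Z^2}{2\sigma^2}
\qquad\text{and}\qquad
-J+\frac{\rho^2}{2(1-\rho^2)}+\frac{\rho^2\,\E Z^2}{2\sigma^2(1-\rho^2)},
\]
with expectations under $P_I^D$. By stability, $\E Z^2\le1+\kappa\le2\kappa$. Conditional variances under $P$ lie in $[1/\kappa,1]$, so $1-\rho^2\ge\sigma^2(1-\rho^2)\ge1/\kappa$. Both expressions are thus at most $3\kappa^2J$. We also record that $J_{\max}\le\frac12\log\kappa\le\kappa/2$.

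\emph{Discrete case.} Fix $(x_u,x_S)$ and write $a=p(\cdot\mid x_u,x_S)$ and $a'=p(\cdot\mid x_S)$. All their entries are at least $\alpha$. The $\chi^2$ bound and Pinsker's inequality show that either divergence is at most $\|a-a'\|_1^2/\alpha\le2\KL(a\|a')/\alpha$. Sampling along a topological order shows that any configuration of $k$ variables has probability at least $\alpha^k$ under $P$. Since $J$ is the $P$-average of $\KL(a\|a')$, we get $\KL(a\|a')\le\alpha^{-(d-1)}J$.\qed

\subsection*{Proof of Lemma \ref{lem:bhat}}
\emph{Gaussian case.} Let $\varepsilon_v=(X_v-b_v\cdot X)/\sigma_v$ be the residual of $X_v$ on its parents in $D$, normalized to unit variance under $P$. Use primes for $D'$. Write $X=\Sigma^{1/2}W$, and define vectors $a_v,a'_v,s_v$ by
\[
\varepsilon_v=a_v\cdot W,\qquad\varepsilon'_v=a'_v\cdot W,\qquad X_v=s_v\cdot W.
\]
Both $(a_v)$ and $(a'_v)$ are orthonormal bases, because $P$ factorizes according to both graphs. Put $O_{uv}=a_u\cdot a'_v$ and $c_{uv}=O_{uv}^2+O_{vu}^2$. Let $\Pi_I=\sum_{v\in I}a_va_v^{T}$, and define $\Pi'_I$ similarly. The matrix $O$ is orthogonal, so
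\[
\|\Pi_I-\Pi'_I\|_F^2=2|I|-2\sum_{u,v\in I}O_{uv}^2=\cut(I).
\]

Under $P_I^D$, the vector $W$ is a centered Gaussian with precision matrix
\[
K=\Id-\Pi_I+\sum_{v\in I}s_vs_v^T\preceq2\kappa\,\Id.
\]
Under $P_I^{D'}$ it has the analogous precision matrix $K'$, and $K-K'=\Pi'_I-\Pi_I$. Put $M=(K+K')/2$ and $E=\frac12M^{-1/2}(K-K')M^{-1/2}$. Gaussian integration gives
\[
\B_I=-\tfrac14\log\det(\Id-E^2)\ge\tfrac14\|E\|_F^2\ge\frac{\|K-K'\|_F^2}{64\kappa^2},
\]
which is the first inequality.

For the second, let $H$ be a component of $G$ and $Z$ its set of outside parents. In either graph, the residuals of the vertices of $H$ span the orthogonal complement of $X_Z$ in the span of $X_{H\cup Z}$. Hence $O_{uv}=0$ when $u$ and $v$ lie in different components. It is therefore enough to consider $T\subseteq H$. No vertex of $T$ is then a parent of another in either graph.

Fix $u\in T$ and put $\Delta=b'_u-b_u$, which vanishes on $T$. The sum $\sum_{v\notin T}O_{uv}^2$ is the least variance of $\varepsilon_u-Y$ over all $Y$ in the span of $\{\varepsilon'_w:w\in T\}$. Let $F=[\,\Id\ \ {-B}\,]$ be the matrix with rows $e_w-b'_w$ for $w\in T$, with the columns of $T$ listed first. The matrix $F\Sigma F^T$ is diagonal with entries at most 1, so $1+\|B\|^2=\|F\|^2\le\kappa$.

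The coefficient vector of $\sigma_u(\varepsilon_u-Y)$, as a linear form in $X$, is $g=\Delta+F^Th$ for some $h$. Its restriction $g_T$ equals $h$. Thus $\Delta=g_{V\setminus T}+B^Tg_T$ outside $T$, and $\|\Delta\|^2\le\kappa\|g\|^2$. Since $\Var(g\cdot X)\ge\|g\|^2/\kappa$, we obtain
\[
\sum_{v\notin T}O_{uv}^2\ge\frac{\|\Delta\|^2}{\kappa^2\sigma_u^2}.
\]
Now let $A,A'$ be the two parent sets of $u$. On $A\setminus A'$ the vectors $b_u$ and $-\Delta$ agree. Dropping these terms from the regression shows that $\Var(X_u\mid X_{A\cap A'})\le\sigma_u^2+\kappa\|\Delta\|^2$. Therefore
\[
\MI(X_u;X_{A\setminus A'}\mid X_{A\cap A'})\le\frac{\kappa\|\Delta\|^2}{2\sigma_u^2}\le\frac{\kappa^3}2\sum_{v\notin T}O_{uv}^2.
\]
Exchanging the two graphs bounds the other term of $\Lambda_u$ by $\frac{\kappa^3}{2}\sum_{v\notin T}O_{vu}^2$. Add the two bounds and sum over $u\in T$.

\emph{Discrete case.} Let $\Delta=\max_x|p(x_u\mid x_A)-p(x_u\mid x_{A'})|$. The density of $P^D_{\{u\}}$ with respect to $P$ is $p(x_u)/p(x_u\mid x_A)$. Using $-\log r\ge1-r$, we get
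\[
\B_{\{u\}}\ge\tfrac12\E_P\Big[p(X_u)\big(p(X_u\mid X_A)^{-1/2}-p(X_u\mid X_{A'})^{-1/2}\big)^2\Big]\ge\frac{\alpha^{2d}\Delta^2}{8}.
\]
In the last step we kept one maximizing configuration of at most $2d-1$ variables, and used $|r^{-1/2}-s^{-1/2}|\ge|r-s|/2$ for $r,s\in(0,1]$.

Fix $x_u$ and $x_{A'}$. As $x_{A\setminus A'}$ varies, $p(x_u\mid x_A)$ stays within $\Delta$ of $p(x_u\mid x_{A'})$. It therefore stays within $2\Delta$ of its own average $p(x_u\mid x_{A\cap A'})$. The variable $X_u$ takes at most $1/\alpha$ values, so the $\chi^2$ bound shows that the first term of $\Lambda_u$ is at most $4\Delta^2/\alpha^2$. The same holds for the second term, and the claim follows.\qed

\subsection*{Proof of Theorem \ref{thm:main}}
\emph{Lower bound.} Consider a design and an estimator with error at most $\delta$. Let $N_{uv}$ be the number of samples that cut $\{u,v\}$. Fix $D$. For a covered edge $e=(u\to v)$, let $D^e$ be the graph with $e$ reversed, and let $p_e$ be the probability of returning $D^e$ when $D$ is true. Then $\sum_ep_e\le\delta\le1/8$. When $D^e$ is true, it is returned with probability at least $7/8$. Lemma~\ref{lem:kl} and data processing give
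\[
c_0N_{uv}J_D(u,v)\ge\tfrac78\log(1/p_e)-\log2\ge\tfrac12\log(1/p_e).
\]
Consequently
\begin{equation}\label{eq:necessary}
\sum_{u\to v\text{ covered in }D}e^{-2c_0N_{uv}J_D(u,v)}\le\delta\qquad\text{for every }D\in\D.
\end{equation}
Let $y=\sum_j\one_{I_j}$. Since $N_{uv}\le y_u+y_v$, the allocation $2c_0y$ is feasible. By subadditivity, $\Phi(\delta)\le2c_0\hat f(y)\le2c_0\sum_jf(I_j)$.

\medskip
\emph{Upper bound.} Run Algorithm~\ref{alg:design} on a feasible $y$. We analyze the rounding, the error probability and the cost in turn.

\emph{Rounding.} Every edge $uv$ of $G$ is covered in some member of $\D$, so $y_u+y_v\ge2t_0$. For the same reason $t_1\ge t_0$. The endpoint with the larger value of $y$ is therefore not rounded to zero, and
\begin{equation}\label{eq:round}
z_u+z_v\ge2\min(y_u+y_v,\,2t_1).
\end{equation}
Each term of $R_D(z)$ is at most the square of the corresponding term of $R_D(y)$ or of $R_D(t_1\one)$. Hence $R(z)\le2\delta^2$. Moreover $z\le8y$, and the nonzero entries of $z$ lie between $4t_0$ and $8t_1$.

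The labels exist by the greedy construction of \cite{Gilbert}, started from zero. Indeed, by Hoeffding's inequality a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}\le1/(k+1)$ of all words. The construction takes polynomial time because $2^\ell$ is polynomial in $k$.

\emph{Error probability.} We claim that for all $D,D'$,
\begin{equation}\label{eq:realize}
\sum_j\B_{I_j}\ge\sum_vz_v\Lambda_v(D,D').
\end{equation}
In the discrete case this follows directly from Lemma~\ref{lem:bhat}(b). In the Gaussian case, consider the color classes $T$ from all iterations, and let $z_T$ be the value of $z$ on $T$. In the iteration for $t$, vertices with $z_v\ne t$ behave as if they had the zero label. So if $u$ and $v$ are not in a common class, then
\[
N_{uv}\ge64\kappa^5\max(z_u,z_v)\ge32\kappa^5(z_u+z_v).
\]
Lemma~\ref{lem:bhat}(a) now gives
\[
\sum_j\B_{I_j}\ge\frac1{64\kappa^2}\sum_{\{u,v\}}N_{uv}c_{uv}\ge\frac{\kappa^3}{2}\sum_Tz_T\cut(T)\ge\sum_vz_v\Lambda_v(D,D'),
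\]
which proves \eqref{eq:realize}.

Let $\mathcal L_D$ be the likelihood of the samples under $D$. When $D$ is true, $(\mathcal L_{D'}/\mathcal L_D)^{1/2}$ has expectation $\exp(-\sum_j\B_{I_j})$. By Markov's inequality, \eqref{eq:realize} and Lemma~\ref{lem:sum}, for every $\eta>0$,
\begin{equation}\label{eq:error}
\Pr\nolimits_D\big[\mathcal L_{D'}\ge\eta\mathcal L_D\text{ for some }D'\ne D\big]\le\eta^{-1/2}\frac{R_D(z)}{1-R(z)}.
\end{equation}
Taking $\eta=1$, maximum likelihood errs with probability at most $2\delta^2/(1-2\delta^2)\le\delta$.

\emph{Cost.} In the discrete case $J_{\max}\le\log(1/\alpha)$, so every nonzero $z_v$ is at least $\alpha$. The ceilings at most double the cost, which is therefore $\lesssim\hat f(z)\le8\hat f(y)$.

In the Gaussian case, consider the iteration for $t$. We claim that $\log(k+1)\le2tJ_{\max}$. If $k=1$, this follows from $t\ge t_0$. If $k\ge2$, chordality gives a clique of $k$ vertices with $z_v=t$. Placing it first shows that $(k-1)e^{-2tJ_{\max}}\le R(z)\le1/3$, which implies the claim. Hence $\ell\le10\log(k+1)\le10\kappa t$, and the iteration outputs at most $256\kappa^5t+\ell\le266\kappa^5t$ samples. Each costs at most $f(\{v:z_v\ge t\})$, and
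\[
t\,f(\{v:z_v\ge t\})\le2\int_{t/2}^tf(\{v:z_v\ge s\})\,ds.
\]
The intervals $(t/2,t]$ of different iterations are disjoint. The total cost is thus at most $532\kappa^5\hat f(z)=O(\kappa^5)\hat f(y)$.\qed

\subsection*{Proof of Theorem \ref{thm:compute}}
In this proof, parents and neighborhoods are taken within $G$. The fixed outside parents are added back when a strength or a likelihood is evaluated.

\emph{A recursion for $\D$.} Call a connected vertex set $C$ a \emph{block} if its set $N(C)$ of outside neighbors is a clique, possibly empty. Let $\mathcal O(C)$ consist of the acyclic orientations of the edges meeting $C$ in which all edges from $N(C)$ point into $C$, and the parents of each vertex of $C$ form a clique. A member of $\D$ is an independent choice from $\mathcal O(C)$ for each component $C$ of $G$.

Take an orientation in $\mathcal O(C)$. If $v\in C$ has a parent in $C$, let $\pi(v)$ be the last one. All other parents of $v$ are parents of $\pi(v)$. So if $u\to v$ inside $C$, then $u$ occurs in the sequence $\pi(v),\pi^2(v),\dots$. By connectivity, iterating $\pi$ leads from every vertex to the same vertex $s$, which we call the \emph{root}. The same observation shows that the parent set of $s$ is all of $N(C)$.

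Each component $C'$ of $C\setminus\{s\}$ is a block, with $s\in N(C')\subseteq N(C)\cup\{s\}$, and it inherits a member of $\mathcal O(C')$. Conversely, any $s\in C$ adjacent to all of $N(C)$, together with any members of the sets $\mathcal O(C')$, gives a member of $\mathcal O(C)$. The root $s'$ of $C'$ has last parent $s$. So the only edge into $s'$ that can be covered is $s\to s'$, and it is covered exactly when $N(C')=N(C)\cup\{s\}$.

A chordal graph has at most $n2^\omega$ cliques, and $C$ is a component of $G-N(C)$. Hence there are at most $n^22^\omega$ blocks. Dynamic programming over pairs (block, root) maximizes $R_D(y)$ over $\D$ in time $2^\omega\mathrm{poly}(n)$. It also maximizes the log-likelihood, which is a sum of terms that each depend on one vertex and its parent set.

\emph{A polynomial approximation for part (b).} Replace all strengths by the numbers $\gamma_{uv}$, both in \eqref{eq:program} and in Algorithm~\ref{alg:design}. This can only increase $R$, and it increases $\Phi$ by a factor of at most $\Gamma$. For given $y$, every edge now has a fixed weight $q_{uv}=e^{-(y_u+y_v)\gamma_{uv}}$. We show how to find $D$ with $R_D(y)\ge R(y)/3$ in polynomial time.

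Start at the root $s_1$ of a block $C$ and follow covered edges $s_1\to\dots\to s_k$ for as long as possible. Then $Q=N(C)\cup\{s_1,\dots,s_k\}$ is a maximal clique, since a further common neighbor would lie in a block with neighborhood $Q$ and the path could be extended. The blocks left aside are the components $C'$ of $C\setminus Q$. They are components of $G-Q$, so at most $n^2$ blocks arise in this way. Conversely, choose any maximal clique $Q$ with $N(C)\subsetneq Q\subseteq N(C)\cup C$, any order of $Q\setminus N(C)$, and any members of the sets $\mathcal O(C')$. These choices give a member of $\mathcal O(C)$.

In this recursion, each covered edge is of one of two types. A \emph{path edge} is an edge $s_i\to s_{i+1}$. A \emph{link} goes from $s_i$ to the root of a block $C'$ with $N(C')=N(C)\cup\{s_1,\dots,s_i\}$. We optimize the two types separately.

For path edges, replace the best Hamiltonian path in $Q\setminus N(C)$ by a maximum weight matching. The matching has at least half the weight, and its edges can be made consecutive. Dynamic programming over blocks then attains at least half the maximum total weight of path edges.

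For links, let $\psi(C,s)$ be the maximum total link weight within $C$ when the root is $s$, and let $\psi(C)=\max_s\psi(C,s)$. Fix $Q\ni s$. Without new links we obtain $\sum_{C'}\psi(C')$. Making a set $S\supseteq N(C)\cup\{s\}$ a prefix of the order, with last vertex $a\in S\setminus N(C)$, gains
\[
\sum_{C':N(C')=S}\Big(\max_{s'}\big[\psi(C',s')+q_{as'}\big]-\psi(C')\Big).
\]
At most $n$ sets $S$ have a nonzero gain. Pairs $(S_1,a_1),(S_2,a_2),\dots$ can be realized together exactly when $S_1\subsetneq S_2\subsetneq\cdots$, $a_i\notin S_{i-1}$ for $i\ge2$, and $a_1\ne s$ unless $S_1=N(C)\cup\{s\}$. The best choice is a longest path in an acyclic digraph of polynomial size. Thus $\psi$ can be computed exactly. The better of the two resulting orientations has $R_D(y)\ge R(y)/3$.

\emph{Solving the program.} Let $U=\log(n/\delta)/J_{\min}$, so that $U\one$ is feasible. Truncate an optimal allocation at $U$ and double it. As in the rounding step above, the result $y^*$ has $R(y^*)\le2\delta^2\le\delta/4$ and $\hat f(y^*)\le2\Phi$. Put $\zeta=\Phi/f(V)\le U$. The cube $y^*+[0,\zeta]^V$ lies in $[0,3U]^V$, and on this cube $R\le\delta/4$ and $\hat f\le3\Phi$. Since $\Phi\ge t_0\min_vf(\{v\})$, the quantity $\log(U/\zeta)$ is polynomial.

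Try the powers of two $\lambda$ in increasing order, from $t_0\min_vf(\{v\})$ to $6Uf(V)$. For each, run the ellipsoid method \cite{GLS} in $[0,3U]^V$ for a polynomial number of steps. At a center $y$ in the box with $\hat f(y)>\lambda$, cut with a subgradient of $\hat f$. Otherwise find $D$ with $R_D(y)\ge R(y)/3$. If $R_D(y)>\delta$, cut with the gradient of the convex function $R_D$. If not, stop. When $\lambda\ge3\Phi$, no cut removes a point of the cube, so the method stops within the allotted steps. The gap between $\delta/4$ and $\delta$ allows all of this to be done with polynomial precision.

We obtain $y$ with $\hat f(y)\le6\Phi$ and $R(y)\le4\delta$. Then $R(3y)\le(4\delta)^3\le\delta$. Applying Algorithm~\ref{alg:design} to $3y$ and using Theorem~\ref{thm:main} proves both parts.\qed

\subsection*{Proof of Proposition \ref{prop:hard}}
We reduce from \textsc{Subset Sum}, with positive integers $a_1,\dots,a_k$ and target $t$. Let $V=\{u,v,1,\dots,k\}$, $M=t+\sum_ia_i$, $\eta=2^{-n}(nM)^{-10}$ and $\theta=nM\eta$. Let $\Sigma$ have unit diagonal, $\Sigma_{uv}=\eta^2t$ and $\Sigma_{ui}=\eta a_i$, with all other off-diagonal entries equal to $\eta$. Then $\|\Sigma-\Id\|\le\theta$, and every regression vector has $\ell_1$ norm $O(\sqrt n\,\theta)$. So the instance is regular with $\kappa=2$.

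For any pair $i,j$ and any set $S$ avoiding it, the conditional variances given $X_S$ are $1-O(\theta^2)$. The conditional covariance is
\[
\Sigma_{ij}-\sum_{h\in S}\Sigma_{ih}\Sigma_{hj}+O(\theta^3).
\]
This is at least $\eta/2$ unless the pair is $\{u,v\}$, in which case it equals $\eta^2(t-\sum_{h\in S}a_h)+O(\theta^3)$. In a complete graph, every such $S$ is the common parent set of the covered edge $ij$ in some DAG. Hence $J_{\min}=O(\theta^6)$ if some subset sums to $t$, and $J_{\min}=\Omega(\eta^4)$ otherwise. With unit prices,
\[
\frac{\log8}{J_{\min}}\le\Phi(1/8)\le\frac{n\log(8n)}{J_{\min}}.
\]
By Theorem~\ref{thm:main}, the optimal costs in the two cases differ by a factor $\Omega(\eta^4\theta^{-6}/n^2)$, which exceeds $4^n$ for large $n$.\qed

\subsection*{Proof of Theorem \ref{thm:few}}
Run Algorithm~\ref{alg:design} with an optimal $y$ and the least $t_1$ such that $R(t_1\one)\le\delta$. Part (i) was shown in the proof of Theorem~\ref{thm:main}.

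The iteration for $t$ outputs $O(\kappa^5t)$ samples, and the values of $t$ are distinct numbers $2^st_0\le8t_1$. So there are $O(\kappa^5t_1)$ samples in total. If a design with $N$ samples $\delta$-learns $\D$, then $N_{uv}\le N$ in \eqref{eq:necessary}, which gives $t_1\le c_0N$. This proves (ii).

There are at most $2+\log_2(t_1/t_0)$ iterations, each with $O(\log\omega)$ experiments. Since $t_1\le\log(\nu/\delta)/(2J_{\min})$, part (iii) follows.\qed

\subsection*{Proof of Theorem \ref{thm:adaptive}}
\emph{Lower bound.} Assume that the expected cost under $D$ is finite. Let $n_I$ be the expected number of samples from intervention $I$ under $D$, and put $y=\sum_In_I\one_I$. The expected cost is at least $\hat f(y)$. The change of measure inequality \cite[Lemma~1]{KCG} states that $\sum_In_I\KL(P_I^D\|P_I^{D'})$ is at least the binary divergence between the probabilities, under $D$ and $D'$, of any event determined at the stopping time. Apply it to the event that $D$ is returned, with $D'$ obtained by reversing a covered edge $u\to v$. Together with Lemma~\ref{lem:kl}, it gives
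\[
c_0(y_u+y_v)J_D(u,v)\ge\tfrac78\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).
\]
Hence $\hat f(y)\ge\tau(D)\log(1/\delta)/(2c_0)$.

\medskip
\emph{Upper bound.} Write $\Phi_0=\Phi(1/8)$. Compute $y^0$ with $R(y^0)\le1/8$ and $\hat f(y^0)=O(\Phi_0)$. Put $\lambda=\lceil\log\log(1/\delta)\rceil$ and $\delta_k=2^{-k}\delta$. Round $k=1,2,\dots$ draws two fresh batches.
\begin{enumerate}
\item Apply Algorithm~\ref{alg:design} to $\lambda y^0$, with error parameter $8^{-\lambda}$ and $t_1=\infty$. Let $\widehat D$ be the maximum likelihood graph.
\item Let $\hat y$ attain $\tau(\widehat D)$. Apply Algorithm~\ref{alg:design} to $y^0+\log(1/\delta_k)\hat y$, with error parameter $1/8$ and $t_1=\infty$. Stop and return $\widehat D$ if this batch has $\mathcal L_{D'}<\delta_k\mathcal L_{\widehat D}$ for all $D'\ne\widehat D$.
\end{enumerate}
The vector $\hat y$ minimizes $\hat f$ subject to polynomially many linear constraints, so it can be found in polynomial time \cite{GLS}. The stopping test needs $n$ runs of the dynamic program, each forbidding one parent set of $\widehat D$.

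Let $D$ be the true graph. Given $\widehat D\ne D$, the ratio $\mathcal L_{\widehat D}/\mathcal L_D$ on the second batch has expectation 1. So a wrong graph is returned in round $k$ with probability at most $\delta_k$, and the total error is at most $\delta$.

The first batch gives $\widehat D\ne D$ with probability at most $8^{-\lambda}\le\min\{1/8,1/\log(1/\delta)\}$. If $\widehat D=D$, then \eqref{eq:round} shows that the rounded allocation of the second batch has $R(z)\le1/8$ and $R_D(z)\le\delta_k/8$. By \eqref{eq:error}, the test then fails with probability at most $1/7$. Each round therefore stops with probability at least $3/4$.

Every allocation that is feasible for $\Phi_0$ satisfies the constraints defining $\tau(D')$, so $\tau(D')\le\Phi_0$ for all $D'$. If round $k$ is reached, its expected cost is thus
\[
\lesssim\lambda\Phi_0+\Big(\tau(D)+\frac{\Phi_0}{\log(1/\delta)}\Big)\big(\log(1/\delta)+k\big).
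\]
Round $k$ is reached with probability at most $4^{1-k}$. Summing over $k$ completes the proof.\qed

\end{document}
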